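# The Column Threshold of Approximate Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate kernel selection evaluates a selection criterion on a Nyström approximation of the kernel matrix. We ask how many columns approximate consistency requires if the columns may be used in any way. Let $l$ be the number of examples and $\mu$ a polynomially small regularization parameter. With $o(1/\mu)$ columns, every Nyström approximation can be wrong by the whole range of the criterion. We show that the true threshold is lower: it is $1/(\mu\ln^2 l)$, up to a power of $\ln\ln l$. Above it, one estimator is approximately consistent for all bounded kernels and labels, with no assumption on the spectrum. Below it, no adaptive procedure can distinguish a nearly perfect kernel from a useless one. The standard and modified Nyström methods give access to different information, but the threshold is the same for both.

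## 1 Introduction

Choosing a kernel requires one number for each candidate, the value of a selection criterion. Computing it exactly involves the whole kernel matrix. Approximate kernel selection saves work by substituting a structured matrix, most often a Nyström approximation built from a few columns.

Ding and Liao [8] introduced *approximate consistency* to describe when this substitution is harmless. For a fixed regularization parameter, under an eigengap assumption and with a constant fraction of the columns, they proved strong approximate consistency for the modified Nyström method and a weaker property for the standard one.

Their results concern particular matrices made from the columns. When such a matrix gives the wrong value, the columns may contain too little information, or the matrix may make poor use of it. The same ambiguity affects the comparison of the two Nyström methods.

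This paper separates the two explanations. We let the regularization parameter $\mu$ decrease with the number $l$ of examples, as consistent learning requires, and allow any computation on the columns. The information needed for selection becomes available at about $1/(\mu\ln^2l)$ columns, whereas a Nyström matrix needs order $1/\mu$. For instance, when $\mu=1/l$, a fraction $(\ln l)^{-2+o(1)}$ of the columns is necessary and sufficient.

Section 2 reviews earlier work. Section 3 defines the criteria and the access model. Section 4 states the results, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2 Related Work and Contributions

The theory of [8] was developed further in [9], and a criterion-driven sampling rule with strong approximate consistency was given in [10]. For training, the Nyström method needs a number of columns of the order of an effective dimension, up to a logarithm [3,16,17]. For bounded kernels this dimension can be of order $1/\mu$. The lower bounds in [7,12] concern algorithms that output a predictor. In particular, [12] shows that the number of entries read must be of order $l$ times the effective dimension. These bounds do not apply to the value of a criterion.

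Estimating a value can be easier than learning in other settings too. Polynomial approximation gives sublinear estimators of the best linear prediction error [14], and it saves a logarithmic factor in estimating support size [22].

Our proofs use several earlier ideas. The sampling scheme of Lemma 3 adapts that of Bravyi, Gosset, Grier and Schaeffer [6]. Deleting a few indices to remove a logarithm from a spectral norm is familiar from random graphs [11], and we analyze it with an inequality of Brailovskaya and van Handel [5]. Our hard matrices are weighted clock Hamiltonians [13]. Montanaro and Shao [15] combined clock constructions with Forrelation [1] to prove lower bounds for functions of sparse matrices. The bounds for $k$-fold Forrelation and its variants [4,18] have a gap exponentially small in $k$ and lose logarithmic factors. We can afford neither loss, and use a coupling argument instead.

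We contribute an upper and a lower bound that agree in the power of $\ln l$. To our knowledge, the upper bound is the first guarantee for all bounded kernels with $o(1/\mu)$ columns. The lower bound covers every way of processing the columns.

## 3 Kernel Selection from Columns

An *instance* consists of a positive semidefinite $l\times l$ kernel matrix $K$ with $K_{ii}\le1$ and labels $y\in[-1,1]^l$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the coordinate vectors. Put $A=K/(\mu l)$ and

$$\mathcal Q_\nu(K)=\frac1l\,y^T(I+A)^{-\nu}y\in[0,1],\qquad \nu\in\{1,2\}.\tag{1}$$

These quantities cover both criteria of [8]. The minimal regularized empirical error is $\mathcal C_1(K)=\mu y^T(K+\mu lI)^{-1}y=\mathcal Q_1(K)$. The in-sample prediction error $\mathcal C_2(K)$ is a bias term plus a variance term. The bias is $\mathcal Q_2(K)$, with $y$ the noiseless outputs. For noise variance $\sigma^2$, the variance term is

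$$\frac{\sigma^2}{l}\operatorname{tr}\big(A^2(I+A)^{-2}\big)\le\frac{\sigma^2}{4\mu l}.$$

Results for $\mathcal Q_2$ therefore hold for $\mathcal C_2$ whenever $\mu l\to\infty$.

Let $C$ consist of $c$ columns of $K$, and let $D$ be the corresponding principal submatrix. The standard Nyström approximation [21] is $CD^\dagger C^T$, possibly with $D$ truncated. The modified approximation [20] is $C\,C^\dagger K(C^\dagger)^TC^T$. Given the indices, the first is a function of $C$, and the second is a function of $C$ and $KC$.

A *column procedure of depth $h$ and budget $c$* is a randomized algorithm that knows $y$ and $\mu$ and adaptively chooses at most $c$ indices. For each chosen index $i$ it receives $Ke_i,\dots,K^he_i$. Depth 1 supplies the information of the standard method, and depth 2 supplies that of the modified method. Throughout, the resource we count is the number of indices.

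## 4 Threshold of Approximate Consistency

We first extend the notion of [8] to column procedures, uniformly over instances.

**Definition 1.** A column procedure has *strong approximate consistency* for $\mathcal Q_\nu$ if there is $\varepsilon(l)\to0$ such that, on every instance, its output is within $\varepsilon(l)$ of $\mathcal Q_\nu(K)$ with probability at least $1-\varepsilon(l)$.

**Assumption 1.** There is a constant $a\in(0,1]$ such that $l^{-1}\le\mu\le l^{-a}$.

This assumption is in force from now on. The following example gives the baseline.

**Proposition 1.** *If $c\mu\to0$, there are instances on which every positive semidefinite matrix $\tilde K=CXC^T$, built from any $c$ columns, satisfies $\mathcal Q_\nu(\tilde K)-\mathcal Q_\nu(K)\to1$.*

*Proof.* Let $y$ be the all-ones vector. Let $K$ have $N=\lceil\sqrt{c/\mu}\rceil$ all-ones diagonal blocks whose sizes differ by at most one. Then $y$ lies in the range of $A$, and the nonzero eigenvalues of $A$ are at least $1/(2\mu N)\to\infty$. So $\mathcal Q_\nu(K)\to0$. The matrix $\tilde K$ vanishes outside the rows and columns of at most $c$ blocks, so $\mathcal Q_\nu(\tilde K)\ge1-2c/N\to1$. ∎

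### 4.1 Consistency above the Threshold

The next theorem shows that this failure can be repaired. It is proved in Appendix A.

**Theorem 1.** *For $\nu\in\{1,2\}$, there is a column procedure of depth 1 and budget*

$$c=\frac{(\ln\ln l)^{13}}{\mu\ln^2l}$$

*that has strong approximate consistency for $\mathcal Q_\nu$.*

The procedure is Algorithm 1, with parameters

$$L=\ln l,\quad m=\lceil\ln L\rceil,\quad T=m^4,\quad n=\lfloor c/3\rfloor,\quad \beta=\frac{T}{\mu n},\quad k=\lceil L/m^{9/4}\rceil.\tag{2}$$

**Algorithm 1. Corrected Nyström estimate**

1. Draw two batches of $n$ independent uniform indices. Let $C_1,D_1$ come from the first batch and $C_2,D_2$ from both. Define
$$\tilde A_j=\frac1{\mu l}C_j(D_j+TI)^{-1}C_j^T,\qquad B_j=(A-\tilde A_j)/\beta.$$
2. Define the score $\omega_i=(lT/n)\,(B_1^{2m+2})_{ii}$. Call $i$ *kept* if a sampled estimate of $\omega_i$ is at most $2T^m$. Let $\Pi$ be the projection onto the kept coordinates. Test an index only when step 4 needs it.
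3. Put $A'=\tilde A_2+\beta\Pi B_2\Pi$. Approximate $(I+A')^{-1}$ by a polynomial expression of degree $k$ in $\Pi B_2\Pi$.
4. Estimate the resulting terms of $y^T(I+A')^{-\nu}y/l$ by random sparsification, and return their sum.

One column of $K$ gives the corresponding columns of $B_1$ and $B_2$. A residual of norm $b$ needs a polynomial of degree about $\sqrt b$, and sampling can handle degree almost $\ln l$. This is the source of the factor $\ln^2l$.

Uniform sampling, however, can miss some clusters and so lose a factor of nearly $\ln l$ in the residual norm. Step 2 removes this loss without having to find all the missed clusters.

### 4.2 Impossibility below the Threshold

The following results are proved in Appendix B.

**Theorem 2.** *Fix $h\ge1$ and $\varepsilon>0$. There is $c_0>0$ such that, for every $y\in\{-1,1\}^l$, there are random kernel matrices $K^+$ and $K^-$ with these properties as $l\to\infty$.*

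1. *With probability $1-o(1)$, we have $\mathcal Q_\nu(K^+)\ge1-\varepsilon$ and $\mathcal Q_\nu(K^-)\le\varepsilon$ for $\nu=1,2$.*
2. *For every column procedure of depth $h$ and budget $c\le c_0/(\mu\ln^2l)$, the distributions of its output on $K^+$ and $K^-$ have total variation distance $o(1)$.*

*Property 2 holds even if the procedure is given the diagonal of $g(K)$ for every function $g$.*

The additional information includes the spectrum, the column norms and all ridge leverage scores. Sampling by these scores therefore does not help.

**Proposition 2.** *With $\ln^5l$ in place of $\ln^2l$, and for suitable $y\in\{-1,1\}^l$, the matrices in Theorem 2 can be taken to be Gaussian kernel matrices of points in Euclidean space.*

The two theorems also locate the threshold for selection itself.

**Corollary 1.** *For a fixed number of candidates, the budget of Theorem 1 per candidate suffices to select a kernel whose criterion is within $o(1)$ of the best, with probability $1-o(1)$. With the budget of Theorem 2, every rule has a pair of candidates on which, with probability at least $1/2-o(1)$, it chooses one with criterion at least $1-\varepsilon$ over one with criterion at most $\varepsilon$.*

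Thus, in the worst case, merely discriminating between kernels takes essentially as many columns as approximate consistency. The extra product $KC$ of the modified method does not change the power of the logarithm.

## 5 Conclusion

Strong approximate consistency needs $\mu^{-1}(\ln l)^{-2+o(1)}$ columns at every fixed depth, and substituting a Nyström matrix into the criterion does not attain this threshold.

The results are asymptotic and worst-case. The parameters of Algorithm 1 are chosen for the proof and give no saving at practical sample sizes, and we report no experiments. It remains open whether the power of $\ln\ln l$ can be removed. For Gaussian kernels alone, our bounds place the power of $\ln l$ between 2 and 5.

## Appendix A: Proof of Theorem 1

Inequalities are asserted for large $l$. "With high probability" means with probability $1-o(1)$, uniformly over instances. We use three published results.

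**(F1)** [19] If $X_t$ are independent positive semidefinite $l\times l$ matrices with $\|X_t\|\le\rho$ and $\sum_t\mathbb EX_t=I$, then $\sum_tX_t\succeq I/2$ with probability at least $1-le^{-1/(8\rho)}$.

**(F2)** [5, Sect. 2.3.2] Let $X$ be a sum of independent centered symmetric $l\times l$ matrices of norm at most $\rho$. Put $\sigma^2=\|\mathbb EX^2\|$ and $v^2=\sup_{\|H\|_F=1}\mathbb E\langle X,H\rangle^2$. Then

$$\mathbb E\|X\|\le2\sigma+O\big(v^{1/2}\sigma^{1/2}L^{3/4}+\rho^{1/3}\sigma^{2/3}L^{2/3}+\rho L\big).$$

**(F3)** (Chebyshev; see [2]) The best uniform error of a polynomial of degree $k$ for $1/(1+bx)$ on $[0,1]$ is

$$\frac{b}{2(1+b)}\left(\frac{\sqrt{1+b}-1}{\sqrt{1+b}+1}\right)^k\le e^{-2k/\sqrt{1+b}}.$$

Let $i_1,\dots,i_{2n}$ be the sampled indices. Put $\phi_i=K^{1/2}e_i$ and $\Sigma=K/l$, so that $\|\phi_i\|\le1$ and $\mathbb E\phi_{i_t}\phi_{i_t}^T=\Sigma$. For $j=1,2$ define

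$$S_j=\sum_{t\le jn}\phi_{i_t}\phi_{i_t}^T,\qquad R_j=(I+S_j/T)^{-1},\qquad\Lambda_j=TI+jn\Sigma,$$

$$M_j=\Lambda_j^{-1/2}(TI+S_j)\Lambda_j^{-1/2},\qquad G_j=(n\Sigma)^{1/2}\Lambda_j^{-1/2}.$$

The Woodbury identity gives

$$B_j=\frac nT\Sigma^{1/2}R_j\Sigma^{1/2}=G_jM_j^{-1}G_j.\tag{3}$$

Moreover $\omega_i=\|B_1^mx_i\|^2$, where

$$x_i=\sqrt{lT/n}\,B_1e_i=G_1M_1^{-1}z_i,\qquad z_i=\sqrt T\,\Lambda_1^{-1/2}\phi_i.\tag{4}$$

The matrices $G_j$ and vectors $z_i$ are deterministic and have norm at most 1.

Let $\Omega$ be the event that $\|M_1^{-1}\|,\|M_2^{-1}\|\le L$. Apply (F1) to $16LI+S_j$, normalized on both sides by the inverse square root of its mean, with the deterministic term split into small pieces. Here $\rho=1/(16L)$, so $jn\Sigma\preceq2S_j+16LI$ with probability at least $1-1/l$. This implies $\Lambda_j\preceq L(TI+S_j)$. Hence $\Omega$ has high probability. On $\Omega$ we have $\|B_j\|\le L$ and $\|x_i\|\le L$.

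Call a coordinate projection $\Pi$ *admissible* if it keeps every $i$ with $\omega_i\le T^m$ and no $i$ with $\omega_i>3T^m$. The first lemma shows that deletion makes the residual small.

**Lemma 1.** *With high probability, $\|\Pi B_2\Pi\|\le3T$ for all admissible $\Pi$.*

*Proof.* It suffices to treat the largest admissible $\Pi$. It depends only on the first batch, on which we condition.

Put $\psi_i=R_1^{1/2}\phi_i$ and $\Sigma'=R_1^{1/2}\Sigma R_1^{1/2}$. By (3),

$$\omega_i=\psi_i^T(n\Sigma'/T)^{2m+1}\psi_i.$$

Let $\lambda=T^2/n$, and let $P$ be the spectral projection of $\Sigma'$ for $(\lambda,\infty)$. Every kept index satisfies $\|P\psi_i\|^2\le3T^m/T^{2m+1}\le\delta$, where $\delta=T^{-m}$. This $\delta$ is smaller than every fixed negative power of $L$.

For a uniform index $i$, let $\psi=\psi_i$ if $i$ is kept and $\psi=0$ otherwise. Write $u=P\psi$, $w=\psi-u$ and $\Gamma=\mathbb E\psi\psi^T$. Since $\Gamma\preceq\Sigma'$, we have $\mathbb Eww^T\preceq\lambda I$. Let a bar denote multiplication by $(\Gamma+\lambda I)^{-1/2}$. Then

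$$\|\bar\psi\|^2,\|\bar w\|^2\le1/\lambda,\qquad\|\bar u\|^2\le\delta/\lambda,\qquad\mathbb E\bar\psi\bar\psi^T,\ \mathbb E\bar w\bar w^T\preceq I.$$

Consider $Y=\bar\psi\bar\psi^T-\bar w\bar w^T=\bar u\bar\psi^T+\bar w\bar u^T$. The first expression gives $\|\mathbb EY^2\|\le4/\lambda$. The second gives $\|Y\|\le2\sqrt\delta/\lambda$ and

$$\mathbb E\langle Y,H\rangle^2\le\frac{2\delta}\lambda\,\mathbb E\big(\|H\bar\psi\|^2+\|H^T\bar w\|^2\big)\le\frac{4\delta}\lambda\|H\|_F^2.$$

Let $X$ be the average of $Y-\mathbb EY$ over the second batch. In (F2) we have $\sigma\le2/T$, $v\le2\sqrt\delta/T$ and $\rho\le4\sqrt\delta/T^2$. So $\mathbb E\|X\|=o(1)$, and $\|X\|\le1/2$ with high probability. In that case

$$\frac1n\sum_{t>n}\psi_{i_t}\psi_{i_t}^T\succeq\Gamma-\lambda I-\tfrac12(\Gamma+\lambda I),$$

and therefore

$$\frac nT\Gamma\preceq3T\Big(I+\frac1T\sum_{t>n}\psi_{i_t}\psi_{i_t}^T\Big)=3T\,R_1^{1/2}R_2^{-1}R_1^{1/2}.$$

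Since $\Gamma=R_1^{1/2}\Sigma^{1/2}\Pi\Sigma^{1/2}R_1^{1/2}$, the matrix $(n/T)R_2^{1/2}\Sigma^{1/2}\Pi\Sigma^{1/2}R_2^{1/2}$ has norm at most $3T$. It has the same nonzero eigenvalues as $\Pi B_2\Pi$. ∎

The second lemma shows that deletion has little effect on any fixed vector, even one concentrated on a few coordinates.

**Lemma 2.** *For every deterministic vector $\alpha$, with high probability, $\|(B_2-\Pi B_2\Pi)\alpha\|\le L^{-3}\|\alpha\|$ for all admissible $\Pi$.*

*Proof.* Say that a random vector $g$ has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ of $i_1,\dots,i_{2n}$. Write $\|g\|_{\rm ms}^2=\mathbb E\|g\|^2$. Let $\mathbb E_t$ average over $i_t$, and put $\Delta_tg=g-\mathbb E_tg$. For degree at most $r$, the Hoeffding decomposition gives

$$\sum_t\|\Delta_tg\|_{\rm ms}^2\le r\|g\|_{\rm ms}^2.$$

Write $N_j=I-M_j=\sum_{t\le jn}X_t$, with $X_t=\Lambda_j^{-1/2}(\Sigma-\phi_{i_t}\phi_{i_t}^T)\Lambda_j^{-1/2}$. These summands are centered, with $\|X_t\|\le1/T$ and $\|\mathbb EX_t^2\|\le1/(Tjn)$. For $g,g'$ of degree at most $r$,

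$$\mathbb E\langle g',X_tg\rangle=\mathbb E\langle\Delta_tg',X_t\mathbb E_tg\rangle+\mathbb E\langle X_t\mathbb E_tg',\Delta_tg\rangle+\mathbb E\langle\Delta_tg',X_t\Delta_tg\rangle.$$

The vectors $\mathbb E_tg$ and $\mathbb E_tg'$ are independent of $X_t$. Summing over $t$ and using Cauchy–Schwarz gives

$$|\mathbb E\langle g',N_jg\rangle|\le\big(2\sqrt{r/T}+r/T\big)\|g\|_{\rm ms}\|g'\|_{\rm ms}.$$

Taking $g'=N_jg$, we obtain

$$\|N_jg\|_{\rm ms}\le\tfrac12\|g\|_{\rm ms}\quad\text{if }g\text{ has degree at most }T/25-1.\tag{5}$$

Put $q=3m^2$. Let $Z$ be a product of deterministic contractions and $f\le m+1$ factors from $\{M_1^{-1},M_2^{-1}\}$. Form $Z^\circ$ by replacing each $M_j^{-1}$ with $\sum_{s<q}N_j^s$, which differs from it by $M_j^{-1}N_j^q$.

Let $g$ have degree at most $q$, and make the replacements in $Zg$ from right to left. All degrees that arise are at most $(m+2)q=o(T)$, so (5) gives

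$$\|Z^\circ g\|_{\rm ms}\le2^f\|g\|_{\rm ms},\qquad\|1_\Omega(Z-Z^\circ)g\|_{\rm ms}\le fL^f2^{-q}\|g\|_{\rm ms}\le e^{-m^2}\|g\|_{\rm ms}.\tag{6}$$

Apply (6) with $Z=B_1^mG_1M_1^{-1}$ to the vector $g_iz_i$, where $g_i$ is the $i$th coordinate of $g$. By (4),

$$\mathbb E[1_\Omega\,\omega_ig_i^2]\le4^{m+2}\,\mathbb Eg_i^2.$$

Let $\bar\Pi$ project onto the coordinates with $\omega_i>T^m$. Summing over $i$ yields

$$\|1_\Omega\bar\Pi g\|_{\rm ms}\le4(4/T)^{m/2}\|g\|_{\rm ms}.$$

Use this for $g=\alpha$ and $g=B_2^\circ\alpha$, and apply (6) with $Z=B_2$. The result is

$$\|1_\Omega\bar\Pi\alpha\|_{\rm ms}+\|1_\Omega\bar\Pi B_2\alpha\|_{\rm ms}\le\big(12(4/T)^{m/2}+e^{-m^2}\big)\|\alpha\|\le L^{-5}\|\alpha\|.$$

On $\Omega$, every admissible $\Pi$ satisfies $\|(B_2-\Pi B_2\Pi)\alpha\|\le\|\bar\Pi B_2\alpha\|+L\|\bar\Pi\alpha\|$. Markov's inequality completes the proof. ∎

We now define the sparsification. Fix $p\in(0,1]$, $s\ge1$ and an array $\xi_1,\dots,\xi_l$ of independent uniform variables on $[0,1]$. Put $\hat0=0$, and for $w\ne0$ put

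$$\pi_i=\min\{1,\ p+sw_i^2/\|w\|^2\},\qquad\hat w_i=\frac{w_i}{\pi_i}\,1[\xi_i\le\pi_i].$$

Call an index *common* if $\xi_i\le p$, and *private* if $p<\xi_i\le\pi_i$. The common indices do not depend on $w$, and their expected number is $pl$. By Chernoff's bound, there are at most $2s$ private indices, except with probability $e^{-s/3}$.

**Lemma 3.** *Let $H_1,\dots,H_r$ be contractions with $\|H_te_i\|^2\le1/(\mu l)$ for all $i$ and all $t<r$. Put $w_0=x$ and $w_t=H_t\hat w_{t-1}$, using an independent array at each step. Then $x^Tw_r$ has mean $x^TH_r\cdots H_1x$ and variance at most*

$$\frac rs\Big(1+\frac1{p\mu l}\Big)^{r-1}\|x\|^4.$$

*Proof.* Given $w$, the coordinates of $\hat w$ are independent and unbiased, with variances at most $\min\{\|w\|^2/s,\ w_i^2/p\}$. The second bound shows that each step before the last multiplies $\mathbb E\|w_t\|^2$ by at most $1+1/(p\mu l)$. The sequence $x^TH_r\cdots H_{t+1}w_t$ is a martingale. By the first bound, its $t$th increment has variance at most $\|x\|^2\,\mathbb E\|w_{t-1}\|^2/s$. ∎

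*Proof (Theorem 1).* We specify steps 2–4 and work on $\Omega$.

*The test.* We have $\omega_i=L^{2m}x_i^T(B_1/L)^{2m}x_i$. Also

$$\|B_je_i/L\|^2\le(B_j)_{ii}\le n/(Tl)\le1/(\mu l).$$

Apply Lemma 3 with $p=1/(\mu lL^4)$ and $s=L^{13m}$. The estimate of $\omega_i$ has variance at most $2mL^{4m+4}(1+L^4)^{2m}/s\le1/4$. The median of $\lceil16L\rceil$ independent runs is then within 1 of $\omega_i$, except with probability $l^{-2}$.

Use the same $2m\lceil16L\rceil$ arrays for every $i$. This defines $\Pi$ on all indices, whether or not they are ever tested. By a union bound, $\Pi$ is admissible with high probability.

The common indices cost $O(m/(\mu L^3))=o(c)$ columns in expectation, and are read once. By another union bound, with high probability every test needs at most $L^{14m}$ further columns.

*The modified criterion.* The resolvent identity gives

$$(I+A')^{-\nu}-(I+A)^{-\nu}=\sum_{j=1}^\nu(I+A')^{-(\nu-j+1)}(A-A')(I+A)^{-j}.$$

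Here $A'\succeq0$ and $A-A'=\beta(B_2-\Pi B_2\Pi)$, with $\beta\le L^2$. Apply Lemma 2 to the vectors $(I+A)^{-j}y$. With high probability,

$$\big|y^T(I+A')^{-\nu}y/l-\mathcal Q_\nu(K)\big|\le2/L.\tag{7}$$

*The polynomial.* Put $F=\tilde A_2(I+\tilde A_2)^{-1}$, $H=\Pi B_2\Pi/(3T)$ and $b=3T\beta=O(L^2/m^5)$. The matrix $F$ is known after step 1. By Lemma 1, $H'=(I-F)^{1/2}H(I-F)^{1/2}$ has spectrum in $[0,1]$. Furthermore,

$$(I+A')^{-1}=(I-F)^{1/2}(I+bH')^{-1}(I-F)^{1/2}.$$

Let $\sum_{j\le k}a_jx^j$ be the polynomial from (F3). Since $k/\sqrt{1+b}\to\infty$,

$$\Big\|(I+A')^{-1}-\sum_{j\le k}a_j\big((I-F)H\big)^j(I-F)\Big\|=o(1).\tag{8}$$

The polynomial is bounded by 2 on $[0,1]$. Expanding it in shifted Chebyshev polynomials shows that $\sum_j|a_j|=e^{O(k)}$.

*The estimate.* Raise the sum in (8) to the power $\nu$ and multiply out. Using $\Pi^2=\Pi$, we get $e^{O(k)}$ products, with coefficients of size at most $e^{O(km)}$. Each product has at most $4k+3$ factors. Its leftmost factor is $I$ or $\Pi$, and the others belong to $\{B_2\Pi/L,\ F,\ F\Pi\}$. These satisfy the hypotheses of Lemma 3, because $F^2\preceq F\preceq A$. Applying a factor to $\hat w$ requires columns and tests only on the support of $\hat w$.

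Estimate each product by Lemma 3 with $x=y/\sqrt l$, $p=1/(\mu lL^{15m})$ and $s=\mu^{-1/2}$. Use $4k+3$ fresh arrays, shared among the products. By the triangle inequality, the total standard deviation is at most

$$e^{O(km^2)}\mu^{1/4}=l^{o(1)}\mu^{1/4}=o(1).$$

With (7) and (8), this proves the accuracy claim.

The common indices of this stage, together with their tests, cost $O(k/(\mu L^m))=o(c)$ columns in expectation. With high probability, the private indices and their tests cost $e^{O(k)}L^{14m}\mu^{-1/2}=o(c)$ columns. Step 1 uses at most $2c/3$. We stop the algorithm if it exceeds the budget, which happens with probability $o(1)$. ∎

## Appendix B: Proofs of Theorem 2, Proposition 2 and Corollary 1

The parameters in (2) and the local symbols of Appendix A are not used here.

Let $r=\lceil16\ln l\rceil$, and let $n\le l$ tend to infinity. Under $\mathbb P_0$, let $W_1,\dots,W_{3r}$ be independent Haar orthogonal $n\times n$ matrices. Put $W=W_{3r}\cdots W_1$ and $v=(1,\dots,1)^T/\sqrt n$. For a constant $\gamma>0$ define

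$$d\mathbb P_\pm=Z^{-1}\exp(\pm\gamma n\,v^TWv)\,d\mathbb P_0.$$

By symmetry $Z$ is the same for both signs, and $Z\ge1$ by Jensen's inequality.

Fix a small $\eta>0$. Under $\mathbb P_0$ the vector $Wv$ is uniform on the sphere, so a covering argument gives $\mathbb P_0(v^TWv\ge1-\eta/2)\ge(\sqrt\eta/3)^n$. For $\gamma$ large enough in terms of $\eta$, it follows that

$$\mathbb P_\pm(\pm v^TWv<1-\eta)\le e^{-\gamma n\eta/2}(3/\sqrt\eta)^n=o(1).\tag{9}$$

The main lemma says that a constant fraction of the rows and columns does not reveal the sign.

**Lemma 4.** *There is an absolute constant $p>0$ with the following property. If an algorithm adaptively reads at most $pnr/2$ rows and columns of the $W_j$, its transcripts under $\mathbb P_+$ and $\mathbb P_-$ have total variation distance $o(1)$.*

*Proof.* We may assume that the algorithm is deterministic. Divide the matrices into $r$ consecutive triples $(X,U,X')$, listed in order of application. Reveal all middle matrices $U$ for free. We work under $\mathbb P_0$ and denote the transcript by $\tau$.

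For an outer matrix $X$, let $\mathcal I(X)$ be spanned by $e_i$ for each column $i$ read and by $X^Te_i$ for each row $i$ read. Put $\mathcal O(X)=X\mathcal I(X)$. By Haar invariance and induction on the queries, the outer matrices are independent given $\tau$. Each is uniform among the orthogonal matrices with its known restriction to $\mathcal I(X)$. For a fixed unit vector $u$, the conditional law of $Xu$ is therefore that of

$$XP_{\mathcal I(X)}u+\|u-P_{\mathcal I(X)}u\|\,\zeta_X,\tag{10}$$

where $P_{\mathcal I}$ denotes orthogonal projection and $\zeta_X$ is uniform on the unit sphere of $\mathcal O(X)^\perp$. The second term is absent if this space is zero.

*A coupling.* Given $\tau$, draw the $\zeta_X$ independently. Pass $v$ and $-v$ through the chain, using (10) with the same $\zeta_X$ for both, and applying the middle matrices exactly. The final vectors $u_+,u_-$ have the conditional laws of $Wv$ and $-Wv$. By the triangle inequality, no step increases the distance between the two vectors.

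Call a triple *light* if it receives at most $pn$ queries. At least $r/2$ triples are light.

Call a triple *regular* if $\|P_{\mathcal I(X')}UP_{\mathcal O(X)}\|\le1/4$ for every possible set of at most $pn$ queries. There are at most $(4e/p)^{pn}$ such sets. Given $X$ and $X'$, the unit sphere of each subspace has a $1/4$-net of size at most $9^{pn}$. For fixed unit vectors, $\mathbb P_0(|x^TUx'|>1/8)\le2e^{-n/128}$. For small enough $p$, a triple is thus irregular with probability at most $e^{-n/300}$. These events do not involve the algorithm and are independent across triples.

Call a light triple *unlucky* if $\|P_{\mathcal I(X')}U\zeta_X\|>1/4$. Given $\tau$, the vector $\zeta_X$ is uniform on a sphere in a space of dimension at least $n/2$. A $1/2$-net bounds the probability of this event by $2\cdot5^{pn}e^{-n/256}\le e^{-n/300}$. These events are independent given $\tau$.

*Contraction.* Consider a light, regular triple that is not unlucky. The unit vectors $u,u'$ that enter $X'$ both lie in $U(\mathcal O(X)\oplus\mathbb R\zeta_X)$. On this space, $P=P_{\mathcal I(X')}$ has norm at most $1/2$. Hence

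$$\big|\|u-Pu\|-\|u'-Pu'\|\big|=\frac{\big|\|Pu\|^2-\|Pu'\|^2\big|}{\|u-Pu\|+\|u'-Pu'\|}\le\frac{\|P(u-u')\|}{\sqrt3}.$$

The squared distance after $X'$ is therefore at most $\frac43\|P(u-u')\|^2\le\frac13\|u-u'\|^2$.

Except with probability $\rho\le2^{r+1}e^{-nr/2400}$, at most $r/8$ triples are irregular and at most $r/8$ are unlucky. Then at least $r/4$ triples contract, and

$$\|u_+-u_-\|\le2\cdot3^{-r/8}\le2l^{-2}.$$

*The transcripts.* Relative to its law under $\mathbb P_0$, the transcript has density $f_\pm=Z^{-1}\mathbb E[\exp(\gamma n\,v^Tu_\pm)\mid\tau]$ under $\mathbb P_\pm$. The total variation distance is

$$\mathbb E_0\max\{f_+-f_-,0\}\le\big(e^{2\gamma n/l^2}-1\big)+e^{\gamma n}\rho=o(1),$$

because $r\to\infty$. ∎

*Proof (Theorem 2).* Conjugating by $\operatorname{diag}(y)$ reduces the claim to the all-ones label vector.

*The matrices.* Put $k=3rh$ and $n=\lfloor\eta^3/(8\mu k^3)\rfloor$. Define $V_1,\dots,V_k$ by $V_{jh}=W_j$, and $V_j=I$ when $h$ does not divide $j$.

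Choose disjoint groups of examples indexed by $(j,x)$, for $0\le j\le k$ and $1\le x\le n$. Group $(j,x)$ has size $t_j$, where

$$t_0=t_k=\Big\lfloor\frac{(1-\eta)l}{2n}\Big\rfloor,\qquad t_1=\dots=t_{k-1}=t=\Big\lfloor\frac{\eta l}{kn}\Big\rfloor.$$

Then $n\sum_jt_j\le l$. Since $\mu l\ge1$, we also have $t_0\ge t\ge\eta l/(2kn)$.

For $z\in\mathbb R^l$, let $\bar z_j\in\mathbb R^n$ list the averages of $z$ over the groups $(j,x)$. Define $K$ by

$$z^TKz=\frac{t^2}2\sum_{j=1}^k\|\bar z_j-V_j\bar z_{j-1}\|^2.\tag{11}$$

This matrix is positive semidefinite with $K_{ii}\le1$. Let $K^\pm$ be this matrix under $\mathbb P_\pm$.

Let $\mathcal E$ be the space of vectors that are constant on each group and zero elsewhere. The matrix $A$ vanishes on $\mathcal E^\perp$. On $\mathcal E$, use the orthonormal coordinates $\sqrt{t_j}\,(V_j\cdots V_1)^T\bar z_j$. In these coordinates $A$ becomes $J\otimes I_n$, where

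$$J=\frac{t^2}{2\mu l}\operatorname{diag}(t_j)^{-1/2}\,\mathcal L\,\operatorname{diag}(t_j)^{-1/2}$$

and $\mathcal L$ is the Laplacian of the path $0,1,\dots,k$.

*Property 1.* The null space of $J$ is spanned by $(\sqrt{t_j})_j$. If $\sum_jt_ja_j=0$, then $\max_ja_j^2\le k\sum_j(a_j-a_{j-1})^2$. Every other eigenvalue of $J$ is therefore at least

$$\frac{t^2}{2\mu lk\sum_jt_j}\ge\frac{\eta^2}{8\mu k^3n}\ge\frac1\eta.$$

Let $y'\in\mathcal E$ be the indicator of the groups with $j\in\{0,k\}$. Then $\|y-y'\|^2\le2\eta l$. The projection of $y'$ onto the null space of $A$ has squared norm

$$\frac{nt_0^2\,\|v+W^Tv\|^2}{\sum_jt_j}=l\Big(\frac{1+v^TWv}2+O(\eta)\Big).$$

On the range of $A$, the matrix $(I+A)^{-\nu}$ has norm at most $\eta$. Thus

$$\mathcal Q_\nu(K)=\frac{1+v^TWv}2+O(\sqrt\eta).\tag{12}$$

For $\eta$ small in terms of $\varepsilon$, property 1 follows from (9).

*Property 2.* Let $i$ and $i'$ lie in groups $(j,x)$ and $(j',x')$, with $j\ge j'$. For any function $g$ with $g(0)=0$,

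$$g(A)_{ii'}=\frac{g(J)_{jj'}}{\sqrt{t_jt_{j'}}}\,(V_j\cdots V_{j'+1})_{xx'}.$$

So the diagonal of any function of $K$ is deterministic and reveals nothing.

Since $J$ is tridiagonal, the entries of $A,\dots,A^h$ vanish unless $|j-j'|\le h$. Any $h$ consecutive matrices $V_j$ include just one of $W_1,\dots,W_{3r}$. A query of depth $h$ can therefore be answered from at most one row and one column of these matrices. Lemma 4 applies when $c\le pnr/4$, and $pnr/4\ge c_0/(\mu\ln^2l)$ for some $c_0=c_0(h,\varepsilon)>0$. ∎

*Proof (Proposition 2).* Put $\theta=\eta^4/k^3$. Repeat the construction with $n=\lfloor\theta\eta^3/(8\mu k^3)\rfloor$, rounding each $t_j$ down to an even number. The nonzero eigenvalues of $\theta J$ are at least $1/\eta$.

Give half of each group the label $+1$ and half the label $-1$. Treat each half-group, and each ungrouped example, as a cell. Let $E$ be the 0–1 matrix that indicates membership of the same cell, and put

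$$X=\theta\operatorname{diag}(y)K\operatorname{diag}(y)+25\theta^2E.$$

This matrix is obtained by repeating the rows and columns of a matrix $\bar X$, indexed by cells, with $25\theta^2I\preceq\bar X\preceq5\theta I$. The $j$th entrywise power of $\bar X$ has norm at most $(5\theta)^j$. Hence the entrywise logarithm $\ln(1+\bar X)$ is within $25\theta^2$ of $\bar X$ in norm, and is positive semidefinite.

It follows that $\ln(1+X_{ii'})$ is a Gram matrix. Add mutually orthogonal components to its vectors so that all have squared norm $\ln(1+5\theta)$. The Gaussian kernel $\exp(-\|x-x'\|^2/2)$ on these points has off-diagonal entries $(1+X_{ii'})/(1+5\theta)$.

This kernel matrix preserves $\operatorname{diag}(y)\mathcal E$, and its action on the orthogonal complement is deterministic. On $\operatorname{diag}(y)\mathcal E$ it has the same form as before, with $J$ replaced by $\theta J/(1+5\theta)$ plus a deterministic nonnegative diagonal matrix. That diagonal matrix has norm $O(\theta^2/(\mu n)+\theta)=O(\eta)$. By the resolvent identity, (12) still holds. The proof of property 2 is unchanged, and $pnr/4$ is now of order $1/(\mu\ln^5l)$. ∎

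*Proof (Corollary 1).* For the first claim, run Algorithm 1 on each candidate and choose the smallest estimate.

For the second, present independent copies of $K^+$ and $K^-$ in random order. Apply Theorem 2 to one position at a time, treating the other matrix as internal randomness of the procedure. The two orders then give output distributions at total variation distance $o(1)$. The rule thus chooses $K^+$ with probability $1/2-o(1)$, and property 1 gives the claim by averaging. ∎

## References

1. Aaronson, S., Ambainis, A.: Forrelation: A problem that optimally separates quantum from classical computing. In: STOC (2015)
2. Achieser, N.I.: Theory of Approximation. Ungar, New York (1956)
3. Bach, F.: Sharp analysis of low-rank kernel matrix approximations. In: COLT (2013)
4. Bansal, N., Sinha, M.: $k$-Forrelation optimally separates quantum and classical query complexity. In: STOC (2021)
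5. Brailovskaya, T., van Handel, R.: Universality and sharp matrix concentration inequalities. Geometric and Functional Analysis 34 (2024). arXiv:2201.05142
6. Bravyi, S., Gosset, D., Grier, D., Schaeffer, L.: Classical algorithms for Forrelation. arXiv:2102.06963 (2021)
7. Cesa-Bianchi, N., Mansour, Y., Shamir, O.: On the complexity of learning with kernels. In: COLT (2015)
8. Ding, L., Liao, S.: Approximate consistency: Towards foundations of approximate kernel selection. In: ECML PKDD (2014)
9. Ding, L., Liao, S., Liu, Y., et al.: Approximate kernel selection via matrix approximation. IEEE Transactions on Neural Networks and Learning Systems 31 (2020)
10. Ding, L., Liu, Y., Liao, S., et al.: Approximate kernel selection with strong approximate consistency. In: AAAI (2019)
11. Feige, U., Ofek, E.: Spectral techniques applied to sparse random graphs. Random Structures & Algorithms 27 (2005)
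12. Fernandez, M., Woodruff, D.P., Yasuda, T.: Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In: ICML (2019)
13. Kitaev, A., Shen, A., Vyalyi, M.: Classical and Quantum Computation. American Mathematical Society (2002)
14. Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. In: NeurIPS (2018)
15. Montanaro, A., Shao, C.: Quantum and classical query complexities of functions of matrices. In: STOC (2024)
16. Musco, C., Musco, C.: Recursive sampling for the Nyström method. In: NIPS (2017)
17. Rudi, A., Camoriano, R., Rosasco, L.: Less is more: Nyström computational regularization. In: NIPS (2015)
18. Sherstov, A.A., Storozhenko, A.A., Wu, P.: An optimal separation of randomized and quantum query complexity. In: STOC (2021)
19. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12 (2012)
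20. Wang, S., Zhang, Z.: Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. Journal of Machine Learning Research 14 (2013)
21. Williams, C.K.I., Seeger, M.: Using the Nyström method to speed up kernel machines. In: NIPS 13 (2001)
22. Wu, Y., Yang, P.: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics 47 (2019)
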